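# How Many Configuration Subsets Does a Switch Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dua and Bambos simplify the scheduling of an $N\times N$ input queued switch by working with subsets of $N$ configurations, each generated by circular shifts. We determine the worst-case throughput of a switch that may keep only $K$ such subsets, chosen with knowledge of the load. For $1\le K\le N$ it is $\Theta((K/N)\log(eN/K))$. Every fixed throughput $\rho\in(0,1)$ therefore takes $\Theta(N)$ subsets.

The answer changes if each subset may use its own circular order of the input ports. For a fixed integer $m\ge1$ and fixed $\rho$ strictly between $1/(m+1)$ and $1/m$, the number of subsets needed is then $\Theta(N\log^{(m)}N/\log N)$, where $\log^{(m)}$ is the $m$-fold iterated logarithm. Thus the order of growth jumps at each of the throughputs $1/2,1/3,1/4,\dots$. No other family of $N^{O(N)}$ orthogonal and complete subsets improves these orders. With $\lceil N/\log N\rceil$ reordered subsets, the guaranteed throughput is $(1+o(1))/\log^*N$.

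## I. Introduction

A switch carrying real-time streams should release their packets close to prescribed times. Dua and Bambos [1] formalize this with target outflow profiles, and they ask the scheduler to keep the lag of every stream under control. To avoid searching through all $N!$ configurations, they split these into $(N-1)!$ subsets. Each subset consists of the $N$ circular shifts of one configuration.

Their results describe two extremes. One subset supports every admissible uniform load, but not every admissible load. Every admissible load is supported by the subsets that meet its Birkhoff-von Neumann decomposition, of which there are at most $N^2-2N+2$. We ask what lies in between:

*If the load is known and the switch may keep the $K$ subsets best suited to it, what fraction of the admissible region is guaranteed?*

A subset contains $N$ configurations, but only one of them can be chosen freely. The issue is how much use can be made of the others.

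### A. Related work

The trade-off between speedup and the number of *individual* configurations is well studied. Towles and Dally [2] cover any admissible load with $2N$ configurations at speedup 2, and Wu et al. [3] extend their method to other numbers of configurations. Sparse approximate decompositions are studied in [4], [5]. In our setting, the method of [2], [3] gives throughput $K/(N+K)$ with $K$ subsets. This is the best earlier guarantee we know for $K\le N$. Lower bounds on the number of configurations say little here, since $K$ subsets contain up to $KN$ configurations.

Several of our tools have precedents in combinatorics. Alon, Bukh and Sudakov [6] construct small sets containing a translate of every $k$-element set, and apply them by cutting a large set into short local pieces. We borrow both ideas. In a switch, different outputs must also receive different translates, so we need an expansion property in addition to universality. Our hard load for circular subsets uses linear hashing [7].

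The saving of a logarithmic factor by grouping edges into complete bipartite graphs goes back to Lupanov [8]; see [9] for sharp recent forms. Dense regular graphs have nearly perfect packings by any fixed bipartite graph; see [10]. We need a packing by blocks of logarithmic size in a weighted graph, with a guarantee for every edge. We obtain it by a variant of dependent random choice [11].

### B. Contributions

First, we determine the guaranteed throughput of the subsets of [1], up to absolute constants, for all $K\le N$ (Theorem 1). It exceeds the earlier guarantee by a factor of order $\log(eN/K)$.

Second, we allow each subset its own numbering of the inputs. Then $o(N)$ subsets suffice for every fixed throughput below $1/2$. We find the exact order for every fixed throughput that is not the reciprocal of an integer (Theorem 2). We also find the asymptotic throughput of $\lceil N/\log N\rceil$ subsets (Theorem 3).

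The results are asymptotic, and the constants have not been optimized.

### C. Organization of the paper

Section II sets up the model. Section III treats circular subsets, and Section IV treats relabeled subsets. Section V concludes. The proofs are in the Appendix.

### D. Notations and conventions

Matrices are non-negative and $N\times N$, with rows for inputs and columns for outputs. Inputs are numbered by $\mathbb Z_N=\{0,\dots,N-1\}$. A *line* is a row or a column, and $\|\lambda\|$ is the largest line sum of $\lambda$. The all-ones matrix is $J$. Inequalities and rounding are entrywise. For a non-negative vector $w$, $|w|$ is the sum of its entries.

Logarithms are natural unless a base is shown. We put $\log^{(0)}N=N$ and $\log^{(m)}N=\log\log^{(m-1)}N$. The least $m$ with $\log^{(m)}N\le1$ is $\log^*N$.

Besides Hall's theorem and Chernoff's bounds, we use three standard facts.

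- **König.** The edges of a bipartite multigraph of maximum degree $\Delta$ split into $\Delta$ matchings.
- **Birkhoff-von Neumann.** A matrix with line sums at most 1 is the mean of a random, possibly partial, matching.
- **McDiarmid** [12]. If $Z$ depends on $k$ independent variables, each of which can change it by at most $c$, then each of the events $\pm(Z-\mathbb EZ)\ge x$ has probability at most $\exp(-2x^2/(kc^2))$.

## II. Supporting a Load with Few Subsets

### A. Switching model

The switch has one virtual output queue (VOQ) for each input-output pair $(i,j)$. The target profile of that VOQ has rate $\lambda(i,j)$, and the load $\lambda$ is admissible if $\|\lambda\|<1$. A *configuration* is a permutation matrix. As in [1], any of its VOQs may be idled.

**Definition 1.** A **subset** is a set of $N$ configurations that together serve every VOQ exactly once. Let $\tau$ and $\sigma$ be bijections from the inputs and the outputs, respectively, to $\mathbb Z_N$. They define a **relabeled subset**, whose $k$th configuration serves the VOQs $(i,j)$ with
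$$\tau(i)-\sigma(j)=k \pmod N .$$
The subset is **circular** if $\tau$ is the identity.

In the terminology of [1], a subset is orthogonal and complete. The circular subsets are exactly those constructed there. A relabeled subset is the same construction after renumbering the inputs, and it is specified by two permutations instead of one.

**Definition 2.** A **layer** is a non-negative combination of the configurations of one subset. Its **cost** is the sum of its weights. A **cover** of $\lambda$ is a list of layers whose sum is at least $\lambda$, and its cost is the sum of their costs.

**Remark 1.** Covers describe the loads for which lags can be controlled, by the standard argument of [13], also used in [1]. Suppose that $\lambda$ has a cover of cost $s<1$ and that the target profiles are i.i.d. Bernoulli. Run the Maximum Sum of Lags policy of [1] on the subsets in the cover. If $q$ is the lag vector, the one-step drift of $\langle q,q\rangle$ is at most
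$$2N+2\langle q,\lambda\rangle-2\max_v\langle q,v\rangle\le 2N-2(1-s)|q|/N,$$
where $v$ ranges over the available configurations. Hence the long-run mean total lag is at most $N^2/(1-s)$. Conversely, if a policy keeps the mean lags bounded, any limit point of its expected configuration frequencies gives a cover of cost at most 1.

### B. Guaranteed throughput

**Definition 3.** For a family $\mathcal F$ of subsets, the **guaranteed throughput** $\theta_{\mathcal F}(N,K)$ is the largest $\rho$ such that every $\lambda$ with $\|\lambda\|\le\rho$ has a cover of cost at most 1 by at most $K$ layers from $\mathcal F$. The least $K$ with $\theta_{\mathcal F}(N,K)\ge\rho$ is denoted $K_{\mathcal F}(N,\rho)$. The subscripts $c$ and $r$ refer to the circular and relabeled families.

By scaling, $1/\theta_{\mathcal F}(N,K)$ is the worst-case cost of covering a load with $\|\lambda\|\le1$ by $K$ layers.

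Every configuration lies in a circular subset. Also, $uJ$ can be added to any layer at cost $uN$. Applying König's theorem to the decomposition $\lambda\le J/K+\lfloor K\lambda\rfloor/K$ of [2], [3] therefore gives
$$\theta_r(N,K)\ge\theta_c(N,K)\ge \frac{K}{N+K}. \tag{1}$$

**Example 1.** Let $\lambda$ be block diagonal, with a $1\times1$ block equal to 1 and a generic doubly stochastic block of order $N-1$. A cover of cost 1 must equal $\lambda$, so all its configurations serve the VOQ of load 1. Each subset has only one such configuration. The second block ranges over a polytope of dimension $(N-2)^2$, so at least $(N-2)^2+1$ subsets are needed. Thus $K_c(N,1)$ and $K_r(N,1)$ are both $\Theta(N^2)$.

**Example 2.** For even $N$, let $\lambda$ have two diagonal blocks of order $N/2$. One is the identity, and the other has all entries $2/N$. In a cover by $K$ layers, the at most $K$ configurations serving a given VOQ of load 1 have total weight at least 1. They reach at most $K$ VOQs in a given row of the second block, so the other configurations have total weight at least $1-2K/N$. Hence any fixed throughput above $1/2$ requires $\Omega(N)$ subsets.

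## III. Circular Subsets

**Theorem 1.** *There are absolute constants $c,C>0$ such that, for all $1\le K\le N$,*
$$c\,\frac KN\log\frac{eN}{K}\ \le\ \theta_c(N,K)\ \le\ C\,\frac KN\log\frac{eN}{K}.$$

*Proof:* See Appendix A.

The case $K=1$ quantifies the loss from single subset operation observed in [1]. The subset best suited to the load guarantees a fraction $\Theta(\log N/N)$ of the admissible region. Together with (1), the theorem also gives $K_c(N,\rho)=\Theta(N)$ for every fixed $\rho\in(0,1)$.

**Remark 2.** The hard load in the proof is built from the arithmetic of the input port numbers. Those numbers have no physical significance, which suggests letting each subset choose its own.

## IV. Relabeled Subsets

### A. What one subset can do

The Birkhoff-von Neumann theorem represents a load by one random configuration. The next lemma shows that, if the load has no large entries, one random subset can do the work of logarithmically many configurations with little waste.

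**Lemma 1.** *For each $\varepsilon\in(0,1/10]$ there is $c_\varepsilon>0$ such that the following holds for all $N\ge N_0(\varepsilon)$. Let $L\ge2$, and let $p$ have $\|p\|\le1$ and entries at most $L/N$. Then there are an integer $h$ with*
$$c_\varepsilon\frac{\log N}{\log L}\le h\le\log_2N$$
*and a random matrix $W$, always a sum of $h$ distinct configurations of one relabeled subset, such that*
$$\mathbb P[W(i,j)=1]\ge(1-\varepsilon)\,h\,p(i,j)\quad\text{for all }i,j.$$

*Proof:* See Appendix B.

### B. The number of subsets

**Theorem 2.** *Fix an integer $m\ge1$ and $\rho$ with $1/(m+1)<\rho<1/m$. As $N\to\infty$,*
$$K_r(N,\rho)=\Theta\!\left(\frac{N\log^{(m)}N}{\log N}\right).$$
*For every fixed $\alpha>0$, the lower bound also holds for every family of at most $N^{\alpha N}$ subsets.*

*Proof:* See Appendix C.

| Fixed throughput | Circular subsets | Relabeled subsets |
|---|---|---|
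| $\rho=1$ | $N^2$ | $N^2$ |
| $1/2<\rho<1$ | $N$ | $N$ |
| $1/3<\rho<1/2$ | $N$ | $N\log\log N/\log N$ |
| $1/4<\rho<1/3$ | $N$ | $N\log\log\log N/\log N$ |

*Table I. Order of the number of subsets needed for the worst load.*

**Remark 3.** The iterated logarithm has an informal explanation. Suppose that $RN/\log N$ subsets are available. Configurations of weight $u/N$ are mostly wasted on VOQs of load far below $u/N$. They also cannot be aimed at randomly placed VOQs of load $L/N$ once $\log L$ is far above $Ru$. So one unit of cost serves only the scales from about $u$ to about $e^{Ru}$. The total cost is the number of such steps needed to get from 1 to $N$.

Letting the number of steps grow gives an asymptotically exact result.

**Theorem 3.** *As $N\to\infty$,*
$$\theta_r\big(N,\lceil N/\log N\rceil\big)=\frac{1+o(1)}{\log^*N}.$$

*Proof:* See Appendix D.

## V. Conclusion

For any fixed throughput in $(0,1)$, the circular subsets of [1] must be linear in number. Renumbering the inputs for each subset reduces this order below throughput $1/2$, and reduces it again below each of $1/3,1/4,\dots$.

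We have not determined the order exactly at $\rho=1/m$ for $m\ge2$. By monotonicity, it lies between $N\log^{(m)}N/\log N$ and $N\log^{(m-1)}N/\log N$. The leading constants in Theorems 1 and 2 also remain open.

## VI. Appendix

### A. Proof of Theorem 1

#### 1) A universal weight sequence

Given $n$, put $t=\lfloor(\log_2n)/20\rfloor$ and $r=\lceil n^{1/10}\rceil$. A *piece* is a non-negative integer vector $x$ on $\mathbb Z_n$ with $1\le|x|\le t$. Given a vector $w$ on $\mathbb Z_n$, the piece *fits at the shift $a$* if $x(i)\le w(i-a)$ for all $i$.

**Lemma 2.** *For all $n\ge n_0$, where $n_0$ is an absolute constant, there is a non-negative $w$ with $|w|\le2n$ such that:*

*(a) every piece fits at $n^{9/10}$ or more shifts;*

*(b) for any $r$ pieces with disjoint supports, there are at most $n^{9/10}$ shifts at which none of them fits.*

*Proof.* Choose independent integers $w(k)$ with $\mathbb P[w(k)\ge g]=2^{-g}$ for $g\ge0$. They have mean 1, so $|w|\le2n$ with probability at least $1/2$.

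A piece fits at a given shift with probability $2^{-|x|}\ge n^{-1/20}$. At a given shift, these events are independent for pieces with disjoint supports.

For a family of at most $r$ pieces, let $Z$ count the shifts at which some member fits. Then $\mathbb EZ\ge n^{19/20}$ in case (a), and $\mathbb EZ\ge n(1-\exp(-n^{1/20}))$ in case (b). Changing one $w(k)$ changes $Z$ by at most $rt$. Hence, for large $n$,
$$\mathbb P\big[Z\le\mathbb EZ-\tfrac12n^{9/10}\big]\le\exp\!\big(-n^{4/5}/(2r^2t^2)\big)\le e^{-\sqrt n}.$$
There are at most $(n+1)^{rt}=e^{o(\sqrt n)}$ families, so a union bound finishes the proof. ∎

#### 2) The lower bound on throughput

Enlarge $n_0$ so that $t\ge1$ and $t^2r\le n^{9/10}\le n/2$ for $n\ge n_0$. Let $\|\lambda\|\le1$. Put $n=\lceil16N/K\rceil$ if $K\ge16$, and $n=N$ otherwise. If $n<n_0$, then $N/K$ is bounded and (1) suffices. So assume $n\ge n_0$. We construct a cover of cost $O(n/\log n)$, which is the required order.

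Put $M=\lceil N/n\rceil$, $u=1/(Mt)$ and $G=\lfloor\lambda/u\rfloor$. Then $\lambda\le uJ+uG$ and $\|G\|\le Mt$. The term $uJ$ costs at most $n/t$.

Cover $\{0,\dots,N-1\}$ by $M$ *windows* of $n$ consecutive integers in this range. They are disjoint, except that the last may overlap its predecessor. Allot each row to one window containing it. Identify each window with $\mathbb Z_n$ by reduction modulo $n$.

For each column and window, write the allotted part of that column of $G$ as a sum of pieces, all but at most one having $|x|=t$. Then:

- a column has at most $2M$ pieces;
- a window has at most $nM+N\le2nM$ pieces;
- a row lies in the support of at most $Mt$ pieces.

By the last property and greedy selection, any set of more than $Mt^2r$ pieces in one window contains $r$ with disjoint supports.

*Case $K\ge16$.* Here $8M\le K$. Let $\mathcal P$ be a non-empty set of pieces in one window, and let $z$ count the shifts at which some member fits. If $|\mathcal P|\le Mt^2r$, then (a) gives $4Mz\ge|\mathcal P|$. Otherwise (b) gives $4Mz\ge2nM\ge|\mathcal P|$. By Hall's theorem, each piece can be assigned a shift in its window at which it fits, with each shift used at most $4M$ times per window.

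Draw one edge for each piece, joining its column to its shift, viewed as an element of $\{0,\dots,N-1\}$. This bipartite multigraph has maximum degree at most $8M$. Split it into $8M$ matchings, and extend each to a bijection $\sigma$.

In each of the resulting circular subsets, add $u\,w(k\bmod n)$ to the weight of configuration $k\bmod N$, for every integer $k$ with $|k|<n$. Each layer costs at most $4un$. If a piece $x$ of column $j$ has shift $a$, then its layer has $\sigma(j)=a$ and dominates $ux$ in that column. Different pieces of one column belong to different layers. So we have covered $uG$, and the total cost is at most $n/t+32Mun=33n/t$.

*Case $K<16$.* Here $M=1$, and each non-zero column of $G$ is one piece. Every set $\mathcal P$ of pieces has at least $|\mathcal P|-N^{9/10}$ shifts at which some member fits. This is trivial if $|\mathcal P|\le t^2r$, and follows from (b) otherwise. By the deficiency form of Hall's theorem, all but $N^{9/10}$ pieces can be given distinct shifts at which they fit.

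Extend this assignment to a bijection $\sigma$, and give configuration $k$ the weight $u(1+w(k))$. For each unassigned column $j$, add $\lambda(k+\sigma(j),j)$ to that weight. This single layer covers $\lambda$ at cost at most $3N/t+N^{9/10}$.

#### 3) A hard load

**Lemma 3.** *Let $N\ge13$, and let $L$ be an integer with $2\le L\le N$. There is a 0-1 matrix $A$ with $\|A\|\le10N/L$ and at least $N^2/(4L)$ ones, such that any $b$ configurations of one circular subset serve at most $32N(b/L+\log L)$ of its ones.*

*Proof.* Number the columns $1,\dots,N$, and take a prime $P\in(N,2N]$. Divide $\mathbb R/\mathbb Z$ into $Q=L^6$ equal half-open arcs. Independently for every column and arc, mark the arc for that column with probability $1/L$. Put $A_0(i,j)=1$ if $ij/P$ lies in an arc marked for $j$.

Let $b_0=\lceil L\log L\rceil\le L^2$. For a non-empty $B\subseteq\{0,\dots,N-1\}$ with $|B|\le b_0$, define
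$$Y_j=\max_{\varphi\in\mathbb R/\mathbb Z}\#\{k\in B:\ kj/P+\varphi\text{ lies in an arc marked for }j\}.$$
In column $j$, configuration $k$ serves row $k+\sigma(j)$ or row $k+\sigma(j)-N$. So, for every $\sigma$, the configurations indexed by $B$ serve at most $2\sum_jY_j$ ones of $A_0$.

Call $j$ *separating* if the points $kj/P$, $k\in B$, have mutual distances at least $1/Q$. For $k\ne k'$, the residues $(k-k')j$ modulo $P$ are non-zero and distinct as $j$ varies. So this pair violates separation for at most $2P/Q\le4N/Q$ columns. The non-separating columns thus contribute at most $(L^4/2)(4N/Q)L^2=2N$ to $\sum_jY_j$.

For a separating column, the translated points always occupy distinct arcs. As $\varphi$ goes round the circle, the list of occupied arcs takes at most $|B|Q\le L^8$ values. Therefore
$$\mathbb E e^{Y_j}\le L^8\big(1+(e-1)/L\big)^{b_0}\le eL^{10}.$$
By independence and Markov's inequality, the separating columns contribute more than $N(10\log L+2)$ with probability at most $e^{-N}$.

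There are at most $2^N$ sets $B$. So, except with probability $(2/e)^N<1/40$, any $b_0$ or fewer configurations of a circular subset serve at most $2N(10\log L+4)\le32N\log L$ ones. Splitting $b$ configurations into at most $b/b_0+1$ groups gives the stated bound.

It remains to control the line sums. An arc contains at most $P/Q+1$ of the points $ij/P$ of a given column. Hence, conditional on $A_0(i,j)=1$, the expected sums of row $i$ and column $j$ are at most $2N/L$ and $3N/L$, respectively.

Obtain $A$ by erasing every line of $A_0$ whose sum exceeds $10N/L$. By Markov's inequality, each one survives with conditional probability at least $1/2$. The number of ones of $A$ thus has mean at least $N^2/(2L)$, and it never exceeds $10N^2/L$. It is therefore at least $N^2/(4L)$ with probability at least $1/40$. So some outcome has all the required properties. ∎

#### 4) The upper bound on throughput

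If $N/K<500$, use $\theta_c\le1$. Otherwise let $L\ge2$ be the largest integer with $L\log L\le N/(320K)$, and put $\lambda=LA/(10N)$. Then $\|\lambda\|\le1$, and the entries of $\lambda$ sum to at least $N/40$.

Consider a circular layer $W$ with weights $w$. Apply Lemma 3 to $\{k:w(k)>y\}$ and integrate over $0<y<L/(10N)$. This gives
$$\sum_{i,j}\min\{W(i,j),\lambda(i,j)\}\le 32N|w|/L+4L\log L .$$
Summing over a cover by $K$ layers of total cost $s$, we obtain
$$N/40\le32Ns/L+4KL\log L\le 32Ns/L+N/80.$$
Hence $s\ge L/2560$. Since $L$ has order $(N/K)/\log(eN/K)$, the theorem follows. ∎

### B. Proof of Lemma 1

Put $\eta=\varepsilon/10$, $H=L/\eta$ and $b=\lfloor\log N/(2\log H)\rfloor$.

If $b<\eta^{-8}$, then $\log N/\log L$ is bounded in terms of $\varepsilon$. In that case take $h=1$, and extend a random matching with mean $p$ to a configuration.

Assume from now on that $b\ge\eta^{-8}$, and put $h=\lfloor\eta^2b\rfloor$. This $h$ lies in the required range. Also $H^b\le\sqrt N$, so $H\le N^{1/4}$. All $o(1)$ terms below are uniform in $L$ and $p$.

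Let $r_i,c_j\in[\eta,1]$ be the amounts by which the row and column sums of $(1-\eta)p$ fall short of 1. The matrix
$$p'(i,j)=(1-\eta)p(i,j)+\frac{r_ic_j}{\sum_{i'}r_{i'}}$$
is doubly stochastic, and its entries are at most $H/N$.

#### 1) Random tuples of rows

For a tuple $T=(i_1,\dots,i_b)$ of rows, define
$$P_j(T)=\prod_{s=1}^bp'(i_s,j),\qquad \nu(T)=\frac{1-\eta}N\sum_jP_j(T)+\frac{\eta}{N^{b}},\qquad \pi_T(j)=\frac{(1-\eta)P_j(T)}{N\nu(T)}.$$
Then $\nu$ is a probability distribution, and
$$\sum_j\pi_T(j)\le1,\qquad \mathbb E_\nu\,\pi_T(j)\le\frac1N,\qquad \pi_T(j)\le\frac{H^b}{\eta N}\le\frac1{\eta\sqrt N}. \tag{2}$$
The uniform part of $\nu$ is what makes the last bound hold for every $T$.

Under $\nu$, each coordinate is uniform. Two given coordinates take two given values with probability at most $H/N^2$. With $\beta=b^2H/N^2$, it follows for $i\ne i'$ that
$$b/N-\beta\le\mathbb P[i\in T]\le b/N,\qquad \mathbb P[i,i'\in T]\le\beta. \tag{3}$$

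#### 2) Construction of the subset

Put $y_k=(1-b/N)^{k-1}$, and let $M$ be the last index with $y_M\ge\eta$. Then $M\le N$ and
$$(1-\eta)N\le\sum_{k=1}^Mby_k\le N. \tag{4}$$
Draw $T_1,\dots,T_M$ independently from $\nu$. Let $R_k$ be the set of rows that occur in $T_k$ and in no earlier tuple. Call an index $k$ *regular*, and a column $j$ *light*, if respectively
$$\big||R_k|-by_k\big|\le\eta by_k,\qquad\qquad \sum_{k=1}^Mby_k\pi_{T_k}(j)\le1+\eta .$$

The sets $R_k$ are disjoint. Choose $\tau$ so that each of them receives consecutive numbers, in a uniformly random order. For regular $k$, these numbers contain $|R_k|-h+1$ *runs* $\{a,\dots,a+h-1\}$. For the start $a$ of each such run and each light column $j$, put
$$x(a,j)=\pi_{T_k}(j)/(1+\eta)^2 .$$
Set all other entries of $x$ to zero. Its row sums are at most 1 by (2). Its column sums are at most 1 by regularity and lightness.

Draw a matching with mean $x$, and extend it to a bijection $\sigma$ from the columns to $\mathbb Z_N$. Let $W$ be the sum of configurations $0,\dots,h-1$ of the subset defined by $\tau$ and $\sigma$.

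If $j$ is matched to $a$, then $W(i,j)=1$ for every row $i$ whose number is in the run starting at $a$. For regular $k$ we have $|R_k|\ge(1-\eta)\eta b$. Averaged over the random order, a row of $R_k$ therefore lies in $h(|R_k|-h+1)/|R_k|\ge(1-2\eta)h$ runs. Consequently,
$$\mathbb P[W(i,j)=1]\ge(1-4\eta)h\sum_{k=1}^M\mathbb E\big[\pi_{T_k}(j)\,\mathbf 1\{i\in R_k,\ k\text{ regular},\ j\text{ light}\}\big]. \tag{5}$$

#### 3) The service probability

Fix $i,j,k$. Condition on $T_k=T$, where $T$ has distinct entries and contains $i$.

By (3), each entry of $T$ belongs to $R_k$ with probability between $y_k$ and $y_k+N\beta$. Any two of these events have covariance at most $N\beta$. Hence
$$\mathbb E\big(|R_k|-by_k\big)^2\le b+b^2N\beta+(bN\beta)^2\le2b.$$
Since $y_k\ge\eta$, the index $k$ fails to be regular with probability at most $2/(\eta^4b)\le2\eta^4$.

In the sum defining lightness, every term is at most $b/(\eta\sqrt N)=o(1)$. The terms other than the $k$th are independent and have total mean at most 1, by (2) and (4). Their total variance is thus $o(1)$, and $j$ fails to be light with probability $o(1)$.

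The event in (5) therefore has conditional probability at least $y_k-3\eta^4\ge(1-\eta)y_k$.

Finally, sum over the tuples $T$ that have distinct entries and contain $i$. Under $P_j$, given that a specified coordinate equals $i$, any two coordinates coincide with probability at most $H/N$. So
$$\sum_T\nu(T)\pi_T(j)=\frac{1-\eta}N\sum_TP_j(T)\ge\frac{1-\eta}{N}\,b\,p'(i,j)\Big(1-\frac{b^2H}N\Big)\ge(1-\eta)^2\,\frac{b\,p'(i,j)}N .$$
Substituting in (5), and using (4) and $p'\ge(1-\eta)p$, gives
$$\mathbb P[W(i,j)=1]\ge(1-4\eta)(1-\eta)^5h\,p(i,j)\ge(1-\varepsilon)h\,p(i,j).\qquad∎$$

### C. Proof of Theorem 2

Write $\ell_k=\log^{(k)}N$.

#### 1) Covering one range of scales

**Lemma 4.** *Let $\varepsilon\in(0,1/10]$ and $N\ge N_1(\varepsilon)$. Suppose that $\|\lambda\|\le1$ and that all non-zero entries of $\lambda$ lie in $[u/N,L/N]$, where $u>0$ and $L\ge2$. Then $\lambda$ has a cover of cost at most $1+6\varepsilon$ by at most*
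$$C_\varepsilon\frac{N\log L}{u\log N}+\sqrt N$$
*relabeled layers.*

*Proof.* Put $D=N/(\varepsilon u)$, $G_0=\lceil D\lambda\rceil$ and $\Delta_0=(1+\varepsilon)D$. The non-zero entries of $D\lambda$ are at least $1/\varepsilon$, so $G_0\le\Delta_0\lambda$. Let $\gamma=1-\varepsilon+3\varepsilon^2$ and $\Delta_s=\gamma^s\Delta_0$.

Suppose that $G_s\le G_0$ is an integer matrix with $\|G_s\|\le\Delta_s$, and that $\Delta_s\ge\sqrt N$. Apply Lemma 1 to $G_s/\Delta_s$, with $L\gamma^{-s}$ in place of $L$. Draw $k=\lfloor\varepsilon\Delta_s/h\rfloor$ independent copies of $W$, and put
$$G_{s+1}=\max\{G_s-W_1-\dots-W_k,\,0\}.$$

To estimate this matrix, regard entry $(i,j)$ as $G_s(i,j)$ units. Let each copy of $W$ that serves the entry hit one of these units, chosen uniformly and independently. The number of units never hit is at least $G_{s+1}(i,j)$. Since $h/\Delta_s=o(1)$, a given unit is never hit with probability at most
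$$\big(1-(1-\varepsilon)h/\Delta_s\big)^k\le1-\varepsilon+2\varepsilon^2.$$

Each line sum of $G_{s+1}$ therefore has mean at most $\Delta_{s+1}-\varepsilon^2\Delta_s$. Replacing one copy of $W$ changes it by at most $h$. By McDiarmid's inequality, it exceeds $\Delta_{s+1}$ with probability at most $\exp(-2\varepsilon^3\Delta_s/h)<1/(2N)$. Fix an outcome with $\|G_{s+1}\|\le\Delta_{s+1}$.

At the first $S$ with $\Delta_S<\sqrt N$, cover $G_S$ by at most $\Delta_S$ single configurations, using König's theorem. Give every configuration used the weight $1/D$. This covers $\lambda$. Since $\varepsilon\Delta_s=(\Delta_s-\Delta_{s+1})/(1-3\varepsilon)$, the cost is at most
$$\frac1D\Big(\sum_{s<S}\varepsilon\Delta_s+\Delta_S\Big)\le\frac{1+\varepsilon}{1-3\varepsilon}\le1+6\varepsilon.$$
The number of layers is at most
$$\sqrt N+\sum_{s\ge0}\frac{\varepsilon\gamma^s\Delta_0\log(L\gamma^{-s})}{c_\varepsilon\log N},$$
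which gives the stated bound. ∎

#### 2) The upper bound on the number of subsets

Let $\|\lambda\|\le1$, and choose $\varepsilon\le1/10$ with $\varepsilon+m(1+6\varepsilon)\le1/\rho$. The entries at most $\varepsilon/N$ are covered by $(\varepsilon/N)J$, at cost $\varepsilon$. Split the remaining entries into $m$ matrices, according to which of the intervals
$$(\varepsilon,\ell_{m-1}],\quad(\ell_{m-1},\ell_{m-2}],\quad\dots,\quad(\ell_1,\ell_0]$$
contains $N\lambda(i,j)$. Apply Lemma 4 to each matrix.

The ratio $(\log L)/u$ equals $\ell_m/\varepsilon$ for the first interval and 1 for every other. We obtain a cover of cost at most $1/\rho$ by $O(N\ell_m/\log N)$ layers.

#### 3) A load with many scales

**Lemma 5.** *Let $N$ be sufficiently large, and let $\mathcal F$ have at most $N^{\alpha N}$ subsets. Let $1\le m\le\log N$ and $1/\log N\le\varepsilon\le1/10$, and put $N'=\lfloor N/(m+1)\rfloor$. Suppose that $1=L_0<L_1<\dots<L_m\le\sqrt N$, that $L_1\ge(e/\varepsilon)^2$, and that*
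$$K\le\frac{\varepsilon^2N'}{(2\alpha+4)\log N}\cdot\frac{\log L_v}{L_{v-1}}\qquad(v=1,\dots,m). \tag{6}$$
*Then $\theta_{\mathcal F}(N,K)\le1/(m+1)+4\varepsilon$.*

*Proof.* Reserve $N'$ columns for each *type* $v=0,\dots,m$, and leave any other columns zero. Independently, let each entry of type $v$ be $L_v/N$ with probability $1/L_v$, and zero otherwise.

All entries are at most $N^{-1/2}$. By Chernoff's bounds, with probability $1-o(1)$ we have $\|\lambda\|\le1+\varepsilon$, and each reserved column has sum at least $1-\varepsilon$.

Fix $v\ge1$ and $b$ configurations of one subset. They serve $N'b$ distinct entries of type $v$. The number of non-zero ones among these is binomial with mean $N'b/L_v$. The probability that it exceeds
$$x=\varepsilon N'b+(2\alpha+4)\frac{N\log N}{\log L_v} \tag{7}$$
is at most
$$\Big(\frac{eN'b}{L_vx}\Big)^x\le\Big(\frac e{\varepsilon L_v}\Big)^x\le L_v^{-x/2}\le N^{-(\alpha+2)N}.$$
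There are at most $mN^{\alpha N}2^N$ choices of the type, the subset and the configurations. We may therefore fix a load that has the line sums above and for which (7) is never exceeded.

Consider a cover of this load by $K$ layers, of cost $s$. Put $U_{-1}=0$ and $U_v=L_v/(\varepsilon N)$. Let $s_v$ be the sum, over all layers, of the weights that lie in $(U_{v-1},U_v]$.

Fix a type $v$. Credit a configuration of weight $w$ with $\min\{w,L_v/N\}$ for each non-zero entry of type $v$ that it serves. Since the layers cover $\lambda$, the total credit is at least $(1-\varepsilon)N'$. We bound it in three parts.

- A configuration with $w>U_v$ receives at most $N'L_v/N\le\varepsilon N'w$.
- The configurations with weights in $(U_{v-1},U_v]$ receive at most $N's_v$ in total.
- For $v\ge1$, consider the configurations of one layer with weights at most $U_{v-1}$. Apply (7) to those of weight above $y$, and integrate over $0<y<U_{v-1}$. They receive at most $\varepsilon N'$ times their total weight, plus $(2\alpha+4)U_{v-1}N\log N/\log L_v$.

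By (6), the last term sums to at most $\varepsilon N'$ over all $K$ layers. Thus $1-\varepsilon\le s_v+\varepsilon s+\varepsilon$ for every $v$. Summing over the $m+1$ types gives
$$s\ge\frac{(m+1)(1-2\varepsilon)}{1+(m+1)\varepsilon}.$$
Since $\|\lambda\|\le1+\varepsilon$, we conclude that
$$\theta_{\mathcal F}(N,K)\le\frac{1+\varepsilon}{1-2\varepsilon}\Big(\frac1{m+1}+\varepsilon\Big)\le\frac1{m+1}+4\varepsilon.\qquad∎$$

#### 4) The lower bound on the number of subsets

Fix $\varepsilon\le1/10$ with $1/(m+1)+4\varepsilon<\rho$. Take $L_v=\sqrt{\ell_{m-v}}$ for $1\le v\le m$. Then $(\log L_1)/L_0=\ell_m/2$, and for $v\ge2$,
$$\frac{\log L_v}{L_{v-1}}=\tfrac12\sqrt{\ell_{m-v+1}}\ge\tfrac12\sqrt{\ell_{m-1}}\ge\tfrac12\ell_m .$$
For large $N$, Lemma 5 therefore gives $\theta_{\mathcal F}(N,K)<\rho$ whenever $K\le cN\ell_m/\log N$, where $c>0$ depends only on $m$, $\rho$ and $\alpha$. There are at most $(N!)^2\le N^{2N}$ relabeled subsets, so this applies to them with $\alpha=2$. ∎

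### D. Proof of Theorem 3

Write $\ell=\log^*N$ and $K=\lceil N/\log N\rceil$.

*Lower bound.* Fix $\varepsilon\in(0,1/10]$ and define $u_{k+1}=\exp(\sqrt{u_k})$. Take the constant $u_0\ge100$ so large that $C_\varepsilon\sum_{k\ge0}u_k^{-1/2}\le1/2$. The numbers $z_k=\sqrt{u_k}/4$ satisfy $z_{k+1}=e^{2z_k}/4\ge e^{z_k}$. Hence $u_\ell\ge N$.

Given $\lambda$ with $\|\lambda\|\le1$, cover the entries at most $u_0/N$ by $(u_0/N)J$. Apply Lemma 4 to the entries in $(u_k/N,u_{k+1}/N]$, for each $k<\ell$. For large $N$, the number of layers is at most $N/(2\log N)+\ell\sqrt N\le K$. The cost is at most $u_0+(1+6\varepsilon)\ell$. Since $\varepsilon$ is arbitrary, $\theta_r(N,K)\ge(1-o(1))/\ell$.

*Upper bound.* Take $\varepsilon=\ell^{-2}$, $L_0=1$, $L_1=\exp(\ell^6)$, and $L_{v+1}=\exp(L_v^2)$ for $v\ge1$. Let $m$ be the last index with $L_m\le\sqrt N$. For $v\ge1$ we have $L_{v+1}\ge e^{L_v}$ and $3L_{v+1}^2\le\exp(3L_v^2)$. Therefore
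$$\ell\ge m\ge\log^*\sqrt N-\log^*(3L_1^2)=(1-o(1))\ell.$$
Every ratio $(\log L_v)/L_{v-1}$ is at least $\ell^6$. With $\alpha=2$, the right side of (6) is thus $\Omega(\ell N/\log N)$, which exceeds $K$ for large $N$. The other hypotheses of Lemma 5 also hold for large $N$, and so
$$\theta_r(N,K)\le\frac1{m+1}+\frac4{\ell^2}=\frac{1+o(1)}{\ell}.\qquad∎$$
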